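\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\widehat{\mathbb{C}}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\At}{\tilde{A}}
\newcommand{\PT}{\mathcal{P}^{-1}\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\capa}{cap}

\title{GMRES bounds and stage dependence of IRK stage preconditioners for linear wave equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outrata and Rani proposed a linear convergence estimate for GMRES with Kronecker stage preconditioners for wave equations. We prove such a bound in the mass norm, with a constant independent of the spatial mesh, for symmetric positive semidefinite stiffness matrices and stage coefficient matrices without imaginary eigenvalues. It carries a polynomial factor only if the $s$-by-$s$ symbol is defective at almost every frequency. For positive definite problems, in the energy norm, the rate is sharp. In that setting we also give a triangular preconditioner for the $s$-stage Gauss-Legendre method with which $O(s\log s)$ iterations halve the residual, for every mesh and time step. Every Kronecker preconditioner whose coefficient matrix has real spectrum and polynomially bounded norm needs at least $c\sqrt{s/\log s}$ iterations in the worst case. This becomes $cs/\log s$ if perturbations of size $s^{-3}$ of the Butcher matrix must be tolerated.
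\end{abstract}

\paragraph*{MSC2020 class}
65F08, 65F10, 65L06, 65M22

\section{Introduction and background}\label{sec_intro}
In~\cite{OR}, Outrata and Rani analyzed the preconditioners used in~\cite{Rani} for fully implicit Runge-Kutta (IRK) discretizations of
\begin{equation}\label{eq_pde}
(\partial_{tt}-\mathscr{L})u=f\quad\text{in }D\times(0,T),
\end{equation}
with a linear spatial operator $\mathscr{L}$. Building on the parabolic analysis of Gander and Outrata~\cite{GO}, they split the preconditioned matrix into $s$-by-$s$ blocks and bounded the condition number of its eigenbasis. This led them to an estimate $\kappa_{\mathrm{est}}\rho^{\ell}$ for the $\ell$-th relative GMRES residual. Their bound on the condition number grows under mesh refinement, it does not apply to the Neumann problem, and the final estimate is not claimed to be a bound.

Other analyses give mesh-independent condition numbers~\cite{MNS,CHL} or, for the Stokes equations, field-of-values bounds~\cite{HLR}. The effect of the number of stages $s$ on triangular preconditioners has been tabulated for small $s$, see~\cite{CHL,HS,BFI}. Southworth et al.~\cite{SKPD} prove condition numbers that grow slowly with $s$ for a different solver, which treats conjugate pairs of eigenvalues of the Butcher matrix one after another. We know of no earlier lower bound on iteration counts that grows with $s$ and covers a whole class of stage preconditioners.

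This work has two aims. The first is to replace the estimate of~\cite{OR} by a sharp bound that needs no eigenbasis. We prepare this in Section~\ref{sec_spec} and obtain it in Section~\ref{sec_mesh} (Theorem~\ref{thm_mesh}). The second is to find out how well such preconditioners can perform for Gauss-Legendre methods as $s$ grows. Section~\ref{sec_stages} gives a construction (Theorem~\ref{thm_upper}) and lower bounds (Theorem~\ref{thm_lower}). They match up to logarithms when polynomially small perturbations of the Butcher matrix are admitted; for the exact Butcher matrix a gap remains. Each numbered statement follows the calculation that proves it.

\subsection{Discretization and the stage equations}
Let $M,E\in\R^{N\times N}$ be the mass and stiffness matrices of~\eqref{eq_pde}, with $M$ invertible, and let $h_t$ be the time step. An IRK method with Butcher matrix $A=(a_{ij})$, applied to the first-order system for $(u,u_t)$, has the stage matrix $\mathcal{T}$ below. The \emph{Kronecker preconditioner} $\mathcal{P}$ has a simpler matrix $\At$ in place of $A$:
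\begin{equation*}
\begin{gathered}
\mathcal{T}=I_s\otimes\mathsf{M}-h_tA\otimes\mathsf{B},\qquad
\mathcal{P}=I_s\otimes\mathsf{M}-h_t\At\otimes\mathsf{B},\\
\mathsf{M}=\begin{bmatrix}M\\&M\end{bmatrix},\qquad
\mathsf{B}=\begin{bmatrix}&M\\-E\end{bmatrix}.
\end{gathered}
\end{equation*}
Throughout, $A$ and $\At$ are real and invertible.

We equip $\C^s$ with a norm $(\sum_i\beta_i|x_i|^2)^{1/2}$ with fixed weights $\beta_i>0$. On $\C^{2N}$ we use the Euclidean norm or, when the matrices involved are symmetric positive definite (SPD), the \emph{mass norm} $(u^*Mu+v^*Mv)^{1/2}$ or the \emph{energy norm} $(u^*Eu+v^*Mv)^{1/2}$. The tensor product norms on $\C^{2Ns}$ carry the same names. By $\mathbf{r}_\ell$ we denote the residuals of GMRES for $\PT$, run in the norm under discussion.

\subsection{Solving the stage equations}
The blocks found in~\cite{OR} are the values of the \emph{symbol}
\begin{equation*}
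X_\theta:=(I-\theta\At)^{-1}(I-\theta A),\qquad X_\infty:=\At^{-1}A,
\end{equation*}
at $\pm\theta_k$, where $\theta_k=\ii h_t\sqrt{\lambda_k}$ and $\lambda_k$ are the eigenvalues of $M^{-1}E$. The eigenbasis bound there requires $M^{-1}E$ and all $X_{\pm\theta_k}$ to be diagonalizable and all $\lambda_k$ to be nonzero. It contains a factor of at least $|\lambda_{\max}/\lambda_{\min}|^{1/2}$.

We fix a closed semialgebraic\footnote{That is, described by finitely many polynomial equations and inequalities in the real and imaginary parts. Such sets are stable under projections and have finitely many components; see~\cite{BCR}.} subset $\Theta=-\Theta$ of the Riemann sphere $\Cs$, such that $I-\theta A$ and $I-\theta\At$ are invertible for $\theta\in\Theta\cap\C$. The main example is
\begin{equation*}
\Theta_{\mathrm{w}}:=\ii\R\cup\{\infty\},
\end{equation*}
which is admissible when $A$ and $\At$ have no imaginary eigenvalues. The set $\Gamma:=\bigcup_{\theta\in\Theta}\sigma(X_\theta)$ is compact and semialgebraic, and $0\notin\Gamma$. In Sections~\ref{sec_spec} and~\ref{sec_mesh} we assume that $\Gamma$ is infinite\footnote{Otherwise the polynomial $w_0w_1$ of Section~\ref{sec_spec} annihilates $\PT$, and GMRES terminates after a bounded number of steps.}.

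Let $\Omega$ be the component of $\Cs\setminus\Gamma$ containing $\infty$, and let $g_\Omega$ be its Green's function. All Green's functions below have their pole at $\infty$. We set
\begin{equation*}
\rho:=\begin{cases}e^{-g_\Omega(0)}&\text{if }0\in\Omega,\\1&\text{otherwise},\end{cases}
\qquad
R_\ell=R_\ell(A,\At):=\min_{\substack{\varphi(0)=1\\ \deg\varphi\le\ell}}\ \max_{\theta\in\Theta}\|\varphi(X_\theta)\|.
\end{equation*}
Thus $\rho$ is the asymptotic convergence rate of $\Gamma$, the quantity approximated in~\cite{OR}. Write $\|\cdot\|_\Gamma$ for the maximum norm on $\Gamma$. The Bernstein-Walsh inequality $|\varphi|\le e^{\ell g_\Omega}\|\varphi\|_\Gamma$ in $\Omega$, see~\cite{Ransford}, and the maximum principle outside $\Omega$ give
\begin{equation}\label{eq_BW}
R_\ell\ge\rho^\ell .
\end{equation}

\section{Spectral analysis}\label{sec_spec}
The eigenbasis of $\PT$ degenerates only near finitely many values of $\theta$. We therefore spend a fixed number of roots of the residual polynomial on the corresponding eigenvalues, and the remaining roots on $\Gamma$. In this section and the next, $C$ denotes constants that depend only on $A$, $\At$, $\Theta$ and the weights $\beta_i$.

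\subsection{Reduction to the symbol}
We allow either of the following two settings.
\begin{itemize}
\item[(H1)] $M^{-1}E$ is diagonalized by a matrix $V$, and all $\theta_k$ lie in $\Theta$. We use the Euclidean norm and put $\kappa_0:=\kappa(V)$.
\item[(H2)] $M$ is SPD, and $\ii h_t\sqrt{\lambda}\in\Theta$ for all $\lambda$ in the numerical range of $M^{-1/2}EM^{-1/2}$. We use the mass norm and put $\kappa_0:=1+\sqrt2$.
\end{itemize}
The first is the setting of~\cite{OR}, now with $\lambda_k=0$ permitted. The second needs no diagonalizability. It holds with $\Theta=\Theta_{\mathrm{w}}$ whenever $M$ is SPD and $E$ is symmetric positive semidefinite.

Consider the $2s$-by-$2s$ rational matrix function
\begin{equation*}
\widehat X(z):=(I-\At\otimes J_z)^{-1}(I-A\otimes J_z),\qquad J_z:=\begin{bmatrix}0&1\\z&0\end{bmatrix}.
\end{equation*}
It has no pole at $z=\theta^2$ for $\theta\in\Theta\cap\C$, because $J_{\theta^2}$ has the eigenvalues $\pm\theta$. Dividing the first component of each stage by $h_t$ transforms $\PT$ into $\widehat X(-h_t^2M^{-1}E)$. Hence, for every polynomial $\varphi$,
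\begin{equation}\label{eq_red0}
\|\varphi(\PT)\|\le\kappa_0\max\{h_t,h_t^{-1}\}\sup_{\theta\in\Theta\cap\C}\|\varphi(\widehat X(\theta^2))\|.
\end{equation}
Under (H1) this follows by diagonalization. Under (H2) it follows from the theorem of Crouzeix and Palencia~\cite{CP}: if a rational matrix function $F$ has no poles in the numerical range of a matrix $L$, then $\|F(L)\|$ is at most $1+\sqrt2$ times the maximum of $\|F\|$ on that range.

For $\theta\ne0$, the spectral projections of $J_{\theta^2}$ are $\frac12(I\pm J_{\theta^2}/\theta)$, so
\begin{equation}\label{eq_evenodd}
\varphi(\widehat X(\theta^2))=\frac{\varphi(X_\theta)+\varphi(X_{-\theta})}{2}\otimes I_2
+\frac{\varphi(X_\theta)-\varphi(X_{-\theta})}{2}\otimes\begin{bmatrix}0&\theta^{-1}\\ \theta&0\end{bmatrix}.
\end{equation}
To absorb the factors $\theta^{\pm1}$, let $w_0(\xi):=(1-\xi)^2\det(I-\xi A^{-1}\At)$. Then $w_0(0)=1$ and $w_0(X_0)=w_0(X_\infty)=0$, the latter by the Cayley-Hamilton theorem. As $X_\theta$ is analytic at $0$, at $\infty$ and on the compact set $\Theta$,
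\begin{equation*}
\|w_0(X_\theta)\|\le C\min\{|\theta|,|\theta|^{-1}\},\qquad\theta\in\Theta .
\end{equation*}
Moreover $w_0(\widehat X(0))=0$, since $\widehat X(0)=I+(\At-A)\otimes J_0$ and $J_0^2=0$. Inserting $\varphi=w_0q$ in~\eqref{eq_red0} and~\eqref{eq_evenodd}, we obtain for every polynomial $q$
\begin{equation}\label{eq_red}
\|(w_0q)(\PT)\|\le C\kappa_0\max\{h_t,h_t^{-1}\}\max_{\theta\in\Theta}\|q(X_\theta)\|.
\end{equation}

\subsection{The eigenprojections of the symbol}
The symbol is rational in $\theta$. By analytic perturbation theory~\cite[Chapter II, \S1]{Kato}, outside a finite set of exceptional points of $\Cs$ we have $X_\theta=\sum_j(\xi_jP_j+N_j)$, where the eigenvalues $\xi_j$, the eigenprojections $P_j$ and the eigennilpotents $N_j$ are analytic branches of algebraic functions. Let $m\ge1$ be the least integer with $N_j^m\equiv0$ for all $j$. Then $m=1$ as soon as $X_\theta$ has $s$ distinct eigenvalues for one $\theta$, or is diagonalizable for infinitely many $\theta$.

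Let $t$ be a local coordinate at an exceptional point $\theta_*\in\Theta$. The Puiseux expansions give, for some $a\ge0$,
\begin{equation*}
\operatorname{dist}(\xi_j,\sigma(X_{\theta_*}))\le C|t|^{1/s},\qquad\|P_j\|+\|N_j\|\le C|t|^{-a}.
\end{equation*}
Let $\Gamma'$ be $\Gamma$ without its finitely many isolated points. Choose a polynomial $w_1$ with $w_1(0)=1$ that vanishes to order at least $s+m+sam$ at these isolated points and at the eigenvalues of all the matrices $X_{\theta_*}$. This is possible because $0\notin\Gamma$. Then $w_1(X_{\theta_*})=0$, and at the other points of $\Theta$
\begin{equation*}
(w_1q)(X_\theta)=\sum_j\ \sum_{i+k<m}\frac{q^{(i)}(\xi_j)}{i!}\,\frac{w_1^{(k)}(\xi_j)}{k!}\,N_j^{i+k}P_j .
\end{equation*}
The matrices $w_1^{(k)}(\xi_j)N_j^{i+k}P_j$ are bounded near each $\theta_*$, hence on $\Theta$, and they vanish when $\xi_j\notin\Gamma'$.

The set $\Gamma'$ is a finite union of nondegenerate continua $K$. On each of them Pommerenke's inequality~\cite{Pom} states that $\|q'\|_K\le en^2\|q\|_K/(2\capa K)$ for $\deg q\le n$. Therefore, for $n\ge1$,
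\begin{equation}\label{eq_proj}
\max_{\theta\in\Theta}\|(w_1q)(X_\theta)\|\le Cn^{2(m-1)}\|q\|_{\Gamma'},\qquad\deg q\le n .
\end{equation}

\subsection{The min-max problem}
It remains to find polynomials $q_n$ with
\begin{equation}\label{eq_widom}
\deg q_n\le n,\qquad q_n(0)=1,\qquad\|q_n\|_{\Gamma'}\le C\rho^n .
\end{equation}
The tools are classical: Widom's construction~\cite{Widom} and the representation of Faber polynomials used by K\"ovari and Pommerenke~\cite{KP}; see~\cite{MRW} for finer results on a single curve. We include the argument because $\Gamma'$ can have several components, crossings and cusps. We may assume that $\rho<1$ and that $n$ is large, as otherwise $q_n=1$ will do.

Let $\Omega'$ be the component of $\Cs\setminus\Gamma'$ containing $\infty$. It differs from $\Omega$ by a finite set and has the same Green's function $g$. Let $K_1,\dots,K_r$ be the components of its complement, and $\omega_j$ the harmonic measure of $\partial K_j$ in $\Omega'$. The matrix of the periods of the conjugates of $\omega_1,\dots,\omega_{r-1}$ around $K_1,\dots,K_{r-1}$ is invertible. So there are real numbers $t_j$, bounded independently of $n$ and with $t_r=0$, such that the conjugate of $ng+\sum_jt_j\omega_j$ has all its periods in $2\pi\mathbb{Z}$. This yields a single-valued function $f$ on $\Omega'$, holomorphic except for a pole of order $n$ at $\infty$, with
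\begin{equation*}
\log|f|=ng+\textstyle\sum_jt_j\omega_j .
\end{equation*}

Each $\partial K_j$ is a finite graph of rectifiable arcs and lies in a real algebraic curve, of degree $d$, say. The exterior conformal map of $K_j$ parametrizes it as a closed curve $\gamma_j$ that runs through each edge at most twice. By reflection, $f$ has continuous boundary values along $\gamma_j$, of constant modulus $e^{t_j}$. Let $F$ be the polynomial part of $f$ at $\infty$. For finite $\xi\in\Omega'$, Cauchy's formula gives
\begin{equation*}
F(\xi)=f(\xi)+\sum_j\frac1{2\pi\ii}\int_{\gamma_j}\frac{f(z)\,dz}{z-\xi},\qquad
0=\frac1{f(\xi)}+\sum_j\frac1{2\pi\ii}\int_{\gamma_j}\frac{dz}{f(z)(z-\xi)} .
\end{equation*}
Let $\xi$ approach $K_j$. In the limit, $f(\xi)^{\pm1}$ and the integrals over the other curves are bounded independently of $n$. Since $\bar f=e^{2t_j}/f$ on $\gamma_j$, the second identity shows that $\frac1{2\pi\ii}\int_{\gamma_j}\bar f\,dz/(z-\xi)$ is bounded too. Adding its complex conjugate to the first identity, we get
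\begin{equation*}
F(\xi)=\frac1\pi\int_{\gamma_j}f(z)\,d\arg(z-\xi)+O(1).
\end{equation*}
Almost every ray from $\xi$ meets $\partial K_j$ in at most $d$ points, so the variation of $\arg(z-\xi)$ along $\gamma_j$ is at most $4\pi d$. By the maximum principle, $\|F\|_{\Gamma'}\le C$. The first identity at $\xi=0$ gives $|F(0)|\ge\rho^{-n}/C-C$. Thus $q_n:=F/F(0)$ satisfies~\eqref{eq_widom}.

\section{The GMRES behavior under mesh refinement}\label{sec_mesh}
Take the residual polynomial $w_0w_1q_n$ with $n=\ell-\deg(w_0w_1)$. Then~\eqref{eq_red}, \eqref{eq_proj} and~\eqref{eq_widom} give the upper bounds by multiples of $\ell^{2(m-1)}\rho^\ell$ in Theorem~\ref{thm_mesh} below. The finitely many $\ell$ with $n<1$ are absorbed in the constant.

To see that the rate is attained, let $\Theta=\Theta_{\mathrm{w}}$ and let $M$ and $E$ be SPD. In the energy norm $h_t\mathsf{M}^{-1}\mathsf{B}$ is skew-adjoint, with orthonormal eigenvectors $z_k,\bar z_k$ for the eigenvalues $\pm\theta_k$. So $\PT$ is unitarily equivalent to the direct sum of the $X_{\pm\theta_k}$, and $\|\mathbf{r}_\ell\|\le R_\ell\|\mathbf{r}_0\|$. Call a sequence of discretizations \emph{filling} if every open interval in $(0,\infty)$ contains some $h_t\sqrt{\lambda_k}$ for all sufficiently late members. This is the density assumption of~\cite[Section 4]{OR}. It holds, for instance, for the one-dimensional Dirichlet Laplacian with linear elements on uniform meshes of width $h_x$, when $h_t\to0$ and $h_t/h_x\to\infty$.

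We now use a duality argument in the spirit of the one for normal matrices in~\cite{GG}. Fix $\ell$. The Hermitian forms $\varphi\mapsto\|\varphi(X_\theta)v\|^2$, with $\theta\in\Theta$ and $\|v\|=1$, make up a compact subset of a finite-dimensional space. The minimax theorem, applied to its convex hull, gives finitely many points $\vartheta_i\in\Theta$ and vectors $v_i$ with $\sum_i\|v_i\|^2=1$ and
\begin{equation*}
\sum_i\|\varphi(X_{\vartheta_i})v_i\|^2\ge R_\ell^2\qquad\text{whenever }\varphi(0)=1,\ \deg\varphi\le\ell .
\end{equation*}
Append $\ell+1$ further pairs $(\vartheta_i,v_i)$, in which the $v_i$ are arbitrarily short eigenvectors belonging to distinct points of $\Gamma$. The form on the left is now positive definite, so its constrained minimum depends continuously on the $\vartheta_i$.

Along a filling sequence we can approximate the $\vartheta_i$ by points $\pm\theta_k$ with pairwise different $k$. Let $\mathbf{r}$ be the sum of the corresponding vectors $v_i\otimes z_k$ or $v_i\otimes\bar z_k$. Its summands and those of $\bar{\mathbf{r}}$ lie in mutually orthogonal invariant subspaces. Hence the relative GMRES residual for the real vector $\mathbf{r}_0=\mathbf{r}+\bar{\mathbf{r}}$ comes arbitrarily close to $R_\ell$. Together with~\eqref{eq_BW}, this proves our first result.

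\begin{theorem}\label{thm_mesh}
Let $A,\At,\Theta$ be as in Section~\ref{sec_intro}, with $\Gamma$ infinite, and let $m$ be the size of the largest Jordan block of $X_\theta$ for generic $\theta$. There is a constant $C$, independent of $M$, $E$ and $h_t$, such that the following holds for all $\ell\ge1$.
\begin{itemize}
\item[(i)] Under (H1) or (H2), with $E$ possibly singular,
\begin{equation*}
\frac{\|\mathbf{r}_\ell\|}{\|\mathbf{r}_0\|}\le C\kappa_0\max\{h_t,h_t^{-1}\}\,\ell^{2(m-1)}\rho^\ell .
\end{equation*}
\item[(ii)] Let $\Theta=\Theta_{\mathrm{w}}$ and let $M,E$ be SPD. In the energy norm, the maximum of $\|\mathbf{r}_\ell\|/\|\mathbf{r}_0\|$ over real $\mathbf{r}_0\ne0$ is at most $R_\ell$, and it tends to $R_\ell$ along every filling sequence. Moreover,
\begin{equation*}
\rho^\ell\le R_\ell\le C\ell^{2(m-1)}\rho^\ell .
\end{equation*}
\end{itemize}
\end{theorem}

For $m=1$ this is a bound of the form proposed in~\cite{OR}, with no factor involving $\lambda_{\max}$ or $\lambda_{\min}$. The factor $\max\{h_t,h_t^{-1}\}$ disappears if the first component of each stage is divided by $h_t$. Passing from the mass norm to the Euclidean norm costs $\kappa(M)^{1/2}$.

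By (ii), convergence is uniform over all SPD discretizations exactly when $0\in\Omega$. To test this condition we introduce
\begin{equation}\label{eq_pencil}
Z(\xi):=\At+\frac{A-\At}{1-\xi},\qquad(1-\xi)(Z(\xi)-x)=(A-x)-\xi(\At-x).
\end{equation}
With $x=1/\theta$ we have $X_\theta=(\At-x)^{-1}(A-x)$. So for $\Theta=\Theta_{\mathrm{w}}$, the set $\Gamma$ consists of the point $1$ and of those $\xi$ for which $Z(\xi)$ has an imaginary eigenvalue. In particular, the number of eigenvalues of $Z(\xi)$ in the right half-plane is constant on $\Omega$.

The condition can fail even though $\kappa(\PT)$ is uniformly bounded in the energy norm. Take the two-stage Gauss-Legendre method, for which $a_{11}=a_{22}=\frac14$, $a_{12}=\frac14-\frac{\sqrt3}6$ and $a_{12}a_{21}=-\frac1{48}$, together with
\begin{equation*}
\At=\begin{bmatrix}1/4&0\\-8&1/4\end{bmatrix}.
\end{equation*}
With $z=1/(1-\xi)$, the eigenvalues of $Z(\xi)$ are $\frac14\pm\sqrt y$, where $y=8|a_{12}|z(1-z)-z^2/48$. For $|\xi|=1$, $\xi\neq1$, we have $\re z=\frac12$ and $\re y\ge2|a_{12}|-\frac1{192}>\frac1{16}$. So one eigenvalue lies in the left half-plane, whereas $Z(\infty)=\At$ has none there. Hence $\Omega$ does not meet the unit circle, and $R_\ell=1$ for every $\ell$.

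\section{The GMRES behavior for many stages}\label{sec_stages}
From now on $\Theta=\Theta_{\mathrm{w}}$, and $A$ is the Butcher matrix of the $s$-stage Gauss-Legendre method, with nodes $c_i$ and weights $b_i$. Norms and adjoints on $\C^s$ refer to $\beta_i=b_i$, and $c,C$ denote positive \emph{absolute} constants. By Theorem~\ref{thm_mesh}(ii), $R_\ell$ is the worst relative residual in the energy norm over all SPD discretizations, time steps and initial residuals.

\subsection{The Gauss-Legendre matrix}
We recall some standard facts~\cite{HW}. The vector $\mathbf{e}=(1,\dots,1)^T$ has norm one, and $b_ia_{ij}+b_ja_{ji}=b_ib_j$, that is,
\begin{equation}\label{eq_rankone}
A+A^*=\mathbf{e}\mathbf{e}^* .
\end{equation}
The eigenvalues $\mu_j$ of $A$ have positive real parts. The polynomial
\begin{equation*}
Q(\theta):=\det(I-\theta A)=\sum_{k=0}^s\frac{(2s-k)!\,s!}{(2s)!\,k!\,(s-k)!}(-\theta)^k
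\end{equation*}
satisfies $Q(-\theta)/Q(\theta)=e^\theta+O(\theta^{2s+1})$. By a theorem of Saff and Varga~\cite{SV}, its zeros lie in the annulus $0.278\cdot2s<|\theta|<2s+\frac43$. From this and from the coefficients of $Q$,
\begin{equation}\label{eq_traces}
\frac1{4s}\le|\mu_j|\le\frac2s,\quad\tr A=\frac12,\quad\tr A^2=\frac1{4(2s-1)},\quad\tr A^{-1}=s(s+1).
\end{equation}

We need a bound for $G:=(A-x)^{-1}$ with $x\in\ii\R$. Put
\begin{equation*}
\tau(x):=\re\tr G=\sum_j\frac{\re\mu_j}{|\mu_j-x|^2}.
\end{equation*}
If $|x|\le1/(8s)$, then $|\mu_j-x|\ge|\mu_j|/2$, so $\tau(x)\le4\tr A^{-1}\le8s^2$. For larger $|x|$ we use the identity
\begin{equation*}
1+\frac{Q'(\theta)}{Q(\theta)}+\frac{Q'(-\theta)}{Q(-\theta)}=\frac{(\det A)^2(-\theta^2)^s}{Q(\theta)Q(-\theta)} .
\end{equation*}
It holds because the left-hand side vanishes to order $2s$ at $0$ and tends to $1$ at $\infty$. The right-hand side is nonnegative on $\ii\R$, so $\re(Q'/Q)\ge-\frac12$ there. With $\theta=1/x$ we have $\tr G=-s\theta+\theta^2Q'(\theta)/Q(\theta)$, whence $\tau(x)\le|\theta|^2/2$. Altogether $\tau\le32s^2$ on $\ii\R$.

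Now write $G$ in Schur form. Its diagonal entries have modulus at most $1/\re\mu_j\le\tau(\ii\operatorname{Im}\mu_j)\le32s^2$. By~\eqref{eq_rankone}, $G+G^*=G\mathbf{e}\mathbf{e}^*G^*$ is positive semidefinite. Hence the strictly triangular part has Frobenius norm at most $\tr(G+G^*)\le64s^2$. We conclude that
\begin{equation}\label{eq_resolvent}
\|(A-x)^{-1}\|\le96s^2,\qquad x\in\ii\R .
\end{equation}

\subsection{A triangular preconditioner}
We make $A$ triangular by adding a positive definite self-adjoint matrix. Keeping the skew part in a triangular matrix is the idea of the splittings of Krukier et al.~\cite{KCB}, and the Cayley transform below is used as in the shift-splitting of Bai, Yin and Su~\cite{BYS}. The point here is to control the dependence on $s$.

Let $U$ be the strictly upper triangular part of $A$, and put
\begin{equation*}
H:=\operatorname{diag}(b_i/2)+U+U^*,\qquad\gamma:=2\|H\|,\qquad S:=\gamma I-H .
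\end{equation*}
Then $\gamma/2\le S\le3\gamma/2$ and $\gamma\ge\max_ib_i\ge1/s$. By~\eqref{eq_rankone}, the matrix $\At:=A+S$ has the entries
\begin{equation}\label{eq_prec}
\tilde a_{ij}=2a_{ij}-b_j\quad(i>j),\qquad\tilde a_{ii}=\gamma,\qquad\tilde a_{ij}=0\quad(i<j).
\end{equation}
Applying $\mathcal{P}^{-1}$ thus takes $s$ solves with the single real matrix $\mathsf{M}-\gamma h_t\mathsf{B}$.

First we estimate $\gamma$. Write $c_j=(1-\cos\alpha_j)/2$ with $0<\alpha_1<\dots<\alpha_s<\pi$, and $p(t):=L_s(2t-1)$, where $L_s$ is the Legendre polynomial. Bruns' inequalities, the separation theorem and the formula for the weights~\cite{Szego} state that
\begin{equation*}
\frac{(j-\frac12)\pi}{s+\frac12}<\alpha_j<\frac{j\pi}{s+\frac12},\qquad
b_j\le c_{j+1}-c_{j-1},\qquad\frac1{|p'(c_j)|}=\frac{\sqrt{b_j}\,\sin\alpha_j}2,
\end{equation*}
with $c_0=0$ and $c_{s+1}=1$. In particular $b_j\le C/s$. For $i<j$, concavity of the sine gives
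\begin{equation*}
c_j-c_i=\sin\frac{\alpha_j+\alpha_i}2\,\sin\frac{\alpha_j-\alpha_i}2\ge c\,\frac{j-i}s\,\sin\alpha_j .
\end{equation*}
Let $\Phi(y):=\int_{-1}^yL_s=(L_{s+1}(y)-L_{s-1}(y))/(2s+1)$. By Legendre's equation, Sonin's function $s(s+1)\Phi^2+(1-y^2)L_s^2$ has the derivative $-2yL_s^2$, so it is largest at $y=0$. As $|L_k(0)|\le(k+1)^{-1/2}$, it follows that $|\Phi|\le Cs^{-3/2}$ on $[-1,1]$. One integration by parts now gives, for $i<j$,
\begin{equation*}
\sqrt{\frac{b_i}{b_j}}\,|a_{ij}|=\sqrt{\frac{b_i}{b_j}}\,\left|\int_0^{c_i}\frac{p(t)\,dt}{(t-c_j)p'(c_j)}\right|
\le\frac{C\sqrt{b_i}\,\sin\alpha_j}{s^{3/2}(c_j-c_i)}\le\frac C{s(j-i)} .
\end{equation*}
These are the moduli of the entries of $U$ in an orthonormal basis. Summing over the superdiagonals, we obtain $\gamma\le Cs^{-1}\log(2s)$.

Next we construct a residual polynomial. For later use we let the system have any real Butcher matrix $A'$ with $\eta:=\|A'-A\|\le1/(5000s^2)$, while $\At$ stays as in~\eqref{eq_prec}. For $x\in\ii\R$ set
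\begin{equation*}
B:=S^{-1/2}(A-x)S^{-1/2},\qquad\Delta:=S^{-1/2}(A'-A)S^{-1/2}.
\end{equation*}
Conjugation by $S^{1/2}$, whose condition number is at most $\sqrt3$, turns the symbol $(\At-x)^{-1}(A'-x)$ into $X':=(I+B)^{-1}(B+\Delta)$.

Since $B+B^*\ge0$, both $(I+B)^{-1}$ and $(I+B)^{-1}(I-B)$ are contractions. Furthermore $\|\Delta\|\le2\eta/\gamma\le1/100$, and~\eqref{eq_resolvent} gives $\|(A'-x)^{-1}\|\le200s^2$. Therefore
\begin{equation*}
\|I-2X'\|\le1+\frac{4\eta}\gamma,\qquad\|X'^{-1}\|=\|I+(B+\Delta)^{-1}(I-\Delta)\|\le304\gamma s^2 .
\end{equation*}
Take $n:=\lceil1216\gamma s^2\rceil\le1217\gamma s^2$, so that $(1+4\eta/\gamma)^n\le3$, and
\begin{equation*}
\varphi(\xi):=\frac1n\sum_{k=0}^{n-1}(1-2\xi)^k=\frac{1-(1-2\xi)^n}{2n\xi}.
\end{equation*}
Then $\varphi(0)=1$ and $\|\varphi(X')\|\le4\cdot304\gamma s^2/(2n)\le\frac12$. The case $\theta=0$ follows by continuity. Taking powers of $\varphi$ proves the following.

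\begin{theorem}\label{thm_upper}
Let $A$ be the $s$-stage Gauss-Legendre matrix and let $\At$ be given by~\eqref{eq_prec}. There is an integer $n\le Cs\log(2s)$ such that
\begin{equation*}
R_\ell(A',\At)\le\sqrt3\cdot2^{-\lfloor\ell/n\rfloor}
\end{equation*}
for all $\ell$ and all real $A'$ with $\|A'-A\|\le1/(5000s^2)$. In particular, for all SPD $M,E$ and all $h_t$, GMRES in the energy norm reduces the residual by a factor $\varepsilon\le\frac12$ within $Cs\log(2s)\log(1/\varepsilon)$ iterations.
\end{theorem}

For singular positive semidefinite $E$, Theorem~\ref{thm_mesh}(i) applies to this preconditioner, with $\rho\le2^{-1/n}$ by~\eqref{eq_BW}.

\subsection{Moving the spectrum to the real axis}
The pencil~\eqref{eq_pencil} connects $A$ to $\At$ holomorphically, and on $\Omega$ no eigenvalue crosses the imaginary axis. We show that this forces the Green's function to be small when $\At$ has real spectrum.

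For $0\le\varepsilon\le\frac14$ let $A_\varepsilon:=A-\varepsilon\mathbf{e}\mathbf{e}^*$, so that $A_\varepsilon+A_\varepsilon^*=(1-2\varepsilon)\mathbf{e}\mathbf{e}^*$. An eigenvector of $A_\varepsilon$ for an imaginary eigenvalue would be orthogonal to $\mathbf{e}$, hence an eigenvector of $A$ for the same eigenvalue. So the spectrum of $A_\varepsilon$ lies in the open right half-plane. For matrices $Z$ with this property define
\begin{equation*}
W(Z):=(I-\delta sZ)(I+\delta sZ)^{-1},\qquad\chi(Z):=\tr\big(W(Z)-(1-\delta)I\big)^2,
\end{equation*}
where $0<\delta\le\frac14$ is an absolute constant to be fixed in a moment. The eigenvalues of $W(Z)$ lie in the open unit disc, so $|\chi(Z)|\le4s$. If $Z$ has real spectrum, then $\chi(Z)\ge0$.

By~\eqref{eq_traces}, the eigenvalues of $W(A)-(1-\delta)I$ are $-2\delta s(\mu_j-\frac1{2s})+O(\delta^2)$, and
\begin{equation*}
\chi(A)=4\delta^2s^2\Big(\frac1{4(2s-1)}-\frac1{4s}\Big)+O(\delta^3s)=-\delta^2s\,\frac{s-1}{2s-1}+O(\delta^3s),
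\end{equation*}
with absolute implied constants. We fix $\delta$ so that $\chi(A)\le-\delta^2s/4$ for all $s\ge2$. The matrices $W(A_\varepsilon)$ and $W(A)$ are real contractions whose difference has rank at most one. Hence $|\chi(A_\varepsilon)-\chi(A)|\le8$. With $c_*:=\delta^2/8$ and an absolute constant $s_0$, this gives
\begin{equation}\label{eq_gap}
\chi(A_\varepsilon)\le-c_*s,\qquad s\ge s_0 .
\end{equation}

The determinant $\det(I-\theta(A-\varepsilon\mathbf{e}\mathbf{e}^*))$ is affine in $\varepsilon$, and $A-\mathbf{e}\mathbf{e}^*=-A^*$. So it equals $(1-\varepsilon)Q(\theta)+\varepsilon Q(-\theta)$. As $\delta s<s/2$, we have $0<Q(\delta s)\le Q(-\delta s)$, and therefore
\begin{equation}\label{eq_det}
\det W(A_\varepsilon)=\frac{(1-\varepsilon)Q(\delta s)+\varepsilon Q(-\delta s)}{(1-\varepsilon)Q(-\delta s)+\varepsilon Q(\delta s)}\ge\varepsilon .
\end{equation}
Thus the eigenvalues of $W(A_\varepsilon)$ are on average within $\log(1/\varepsilon)/s$ of the unit circle. By~\eqref{eq_gap}, they must on average travel a fixed distance to become real.

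Let $s\ge s_0$, and let $\mathcal{G}\subset\Cs$ be a domain containing $0$ and $\infty$. Let $Z$ be any holomorphic matrix function on $\mathcal{G}$ without imaginary eigenvalues, such that $Z(0)=A_\varepsilon$ and $Z(\infty)$ has real spectrum. By connectedness all eigenvalues stay in the right half-plane. So $f:=\chi(Z)-\chi(Z(\infty))$ is holomorphic on $\mathcal{G}$, with
\begin{equation}\label{eq_f}
|f|\le8s,\qquad f(\infty)=0,\qquad d:=|f(0)|\ge c_*s .
\end{equation}
As it carries a nonconstant bounded holomorphic function, $\mathcal{G}$ has a Green's function $g_{\mathcal{G}}$.

Let $\zeta_1,\dots,\zeta_s$ be the eigenvalues of $W(Z(\xi))$, and let $h:=16s\sum_j(1-|\zeta_j|^2)>0$. Outside a discrete set the $\zeta_j$ are locally holomorphic, and $|f'|^2\le16s\sum_j|\zeta_j'|^2$ by the Cauchy-Schwarz inequality. There the Laplacian of $h+|f|^2$ equals $4|f'|^2-64s\sum_j|\zeta_j'|^2\le0$. Being continuous, $h+|f|^2$ is superharmonic on all of $\mathcal{G}$. Define
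\begin{equation*}
k(r):=\begin{cases}-r^2,&r\ge d,\\-d^2+2d^2\log(d/r),&r<d .\end{cases}
\end{equation*}
As a function of $t=\log r$, this is $-e^{2t}$ continued to the left by a tangent line. So $k$ is concave and decreasing in $\log r$, and $r^2+k(r)\ge0$. It follows that
\begin{equation*}
v:=h+|f|^2+k(|f|)
\end{equation*}
is nonnegative and superharmonic on $\mathcal{G}$. Near $\infty$ we have $f=O(1/\xi)$, so $v\ge2d^2\log|\xi|-O(1)$. By the minimality of the Green's function, $v\ge2d^2g_{\mathcal{G}}$. For $\varepsilon>0$ we evaluate this at $0$, using $1-r^2\le2\log(1/r)$ and~\eqref{eq_det}:
\begin{equation*}
2c_*^2s^2\,g_{\mathcal{G}}(0)\le v(0)=h(0)\le32s\log(1/\varepsilon).
\end{equation*}
We record the outcome.

\begin{lemma}\label{lem_green}
Let $s\ge s_0$ and $0<\varepsilon\le\frac14$. Suppose that a domain $\mathcal{G}\ni0,\infty$ carries a holomorphic matrix function $Z$ without imaginary eigenvalues, such that $Z(0)=A_\varepsilon$ and $Z(\infty)$ has real spectrum. Then $g_{\mathcal{G}}(0)\le Cs^{-1}\log(1/\varepsilon)$.
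\end{lemma}

\subsection{Lower bounds on the number of iterations}
Let $s\ge s_0$, and let $\At$ be any real invertible matrix with real spectrum. First consider the system with Butcher matrix $A_\eta$, where $0<\eta\le\frac14$. If $\rho<1$, then Lemma~\ref{lem_green} applies on $\mathcal{G}=\Omega$ to the pencil~\eqref{eq_pencil} formed with $A_\eta$. In every case, therefore,
\begin{equation}\label{eq_rate}
\rho\ge\eta^{C/s}.
\end{equation}

For the exact matrix $A$ the lemma does not apply directly. We show that a good residual polynomial leaves room for a small perturbation, to which it does apply. Suppose that $\varphi(0)=1$, $\deg\varphi\le\ell$ and $\|\varphi(X_\theta)\|\le\frac12$ on $\Theta_{\mathrm{w}}$. Put
\begin{equation*}
\nu:=100s^2(1+\|\At-A\|),\qquad\langle\xi\rangle:=\max\{1,|\xi|\}.
\end{equation*}
For $x\in\ii\R$ write $X:=X_{1/x}$ and $Y:=X^{-1}=I+(A-x)^{-1}(\At-A)$. By~\eqref{eq_resolvent}, both $\|Y\|$ and $\|(A-x)^{-1}\|$ are at most $\nu$.

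If $r$ is a root of $\varphi$ with $|r|<1/(2\nu)$, then $(I-X/r)^{-1}=-rY(I-rY)^{-1}$ is a contraction for every $x$. We can thus delete the factor $1-\xi/r$ from $\varphi$ and keep the bound $\frac12$. After all such deletions, $\varphi=\sum_k\varphi_k\xi^k$ has a degree $n$ with $1\le n\le\ell$, and $\sum_k|\varphi_k|\le(3\nu)^n$. The set
\begin{equation*}
\mathcal{G}:=\{\xi:|\varphi(\xi)|>3/4\}\cup\{\infty\}
\end{equation*}
contains $0$, is disjoint from $\Gamma$, and is connected by the maximum principle. Its Green's function is $n^{-1}\log(4|\varphi|/3)$, so $g_{\mathcal{G}}(0)=n^{-1}\log(4/3)$.

For finite $\xi\in\mathcal{G}$ we have $\|(\varphi(X)-\varphi(\xi))^{-1}\|\le4$. From
\begin{equation*}
\varphi(X)-\varphi(\xi)=(I-\xi Y)\sum_{k\le n}\varphi_kX^k\sum_{j<k}(\xi Y)^j
\end{equation*}
we obtain
\begin{equation*}
(I-\xi Y)^{-1}=\sum_{j<n}(\xi Y)^j+\xi^n\big(\varphi(X)-\varphi(\xi)\big)^{-1}\sum_{k\le n}\varphi_kY^{n-k}\sum_{j<k}(\xi Y)^j .
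\end{equation*}
The right-hand side has norm at most $5n(3\nu^2\langle\xi\rangle^2)^n$. Since $(A-x)-\xi(\At-x)=(A-x)(I-\xi Y)$, it follows that
\begin{equation}\label{eq_room}
\big\|\big((A-x)-\xi(\At-x)\big)^{-1}\big\|\le\big(15\nu^3\langle\xi\rangle^2\big)^n,\qquad x\in\ii\R,\ \xi\in\mathcal{G}\cap\C .
\end{equation}

To offset the growth in $\xi$, we need a holomorphic function $\psi$ on $\mathcal{G}$ with $\psi(0)=1$ and $|\psi(\xi)|\le C/\langle\xi\rangle$. Let $r_*:=c_*/16<\frac12$. If $\Gamma$ were contained in the disc $|\xi-1|\le r_*$, then~\eqref{eq_f} would hold for the pencil~\eqref{eq_pencil} on the exterior of that disc. The Schwarz lemma would then give $c_*s\le|f(0)|\le8sr_*$, which is false. So we can follow an eigenvalue of $X_\theta$ continuously from $\theta=0$ until it first reaches the circle $|\xi-1|=r_*$. It traces a continuum $K\subset\Gamma$ in the closed disc, of diameter at least $r_*$, and hence $\capa K\ge r_*/4$.

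Let $\psi_0$ map the component of $\Cs\setminus K$ containing $\infty$ conformally onto the unit disc, with $\psi_0(\infty)=0$. This component contains $\mathcal{G}$. The Schwarz lemma gives $|\psi_0(\xi)|\le\min\{1,r_*/|\xi-1|\}\le2/\langle\xi\rangle$. Writing the Green's function $-\log|\psi_0|$ as an equilibrium potential gives $|\psi_0(0)|\ge\capa K/\max_{z\in K}|z|\ge r_*/6$. So $\psi:=\psi_0/\psi_0(0)$ has the required properties.

Finally, take $\varepsilon:=(C\nu^3)^{-n}$ with $C$ large enough, and
\begin{equation*}
Z(\xi):=\At+\frac{A-\varepsilon\psi(\xi)^{2n}\mathbf{e}\mathbf{e}^*-\At}{1-\xi}.
\end{equation*}
This function is holomorphic on $\mathcal{G}$, because $1\in\Gamma$, and it satisfies $Z(0)=A_\varepsilon$ and $Z(\infty)=\At$. By~\eqref{eq_room} and a Neumann series, the matrix
\begin{equation*}
(1-\xi)(Z(\xi)-x)=(A-x)-\xi(\At-x)-\varepsilon\psi(\xi)^{2n}\mathbf{e}\mathbf{e}^*
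\end{equation*}
is invertible for all $x\in\ii\R$ and all finite $\xi\in\mathcal{G}$. Lemma~\ref{lem_green} now gives $n^{-1}\log(4/3)\le Cs^{-1}n\log\nu$, and hence $\ell^2\ge n^2\ge cs/\log\nu$. Together with~\eqref{eq_BW}, \eqref{eq_rate} and Theorem~\ref{thm_upper}, this proves our last result.

\begin{theorem}\label{thm_lower}
There are absolute constants $s_0,c,C>0$ with the following property. Let $A$ be the Gauss-Legendre matrix with $s\ge s_0$ stages, and let $\At$ be a real invertible matrix with real spectrum.
\begin{itemize}
\item[(i)] If $R_\ell(A,\At)\le\frac12$, then
\begin{equation*}
\ell\ge c\,\sqrt{\frac{s}{\log(s+\|\At-A\|)}} .
\end{equation*}
\item[(ii)] For $0<\eta\le\frac14$, the matrix $A_\eta=A-\eta\mathbf{e}\mathbf{e}^*$, at distance $\eta$ from $A$, satisfies $R_\ell(A_\eta,\At)\ge\eta^{C\ell/s}$ for all $\ell$.
\end{itemize}
Consequently, let $\ell_s$ be the least $\ell$ for which some such $\At$ achieves $R_\ell(A',\At)\le\frac12$ for all real $A'$ with $\|A'-A\|\le s^{-3}$. Then
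\begin{equation*}
c\,\frac s{\log s}\le\ell_s\le Cs\log s,
\end{equation*}
and the triangular matrix~\eqref{eq_prec} achieves the upper bound.
\end{theorem}

The lower bounds cover every invertible real diagonal or triangular $\At$, among them the LD and TAI choices of~\cite{Rani,OR}, and every real matrix similar to one of these. The assumption of real spectrum cannot be dropped, as $\At=A$ shows. The bounds concern the worst case over all time steps and meshes, and they say nothing about solvers that are not of Kronecker form, such as that of~\cite{SKPD}. We have not optimized the constants and do not claim that~\eqref{eq_prec} outperforms the existing choices for small $s$. Whether the square root in (i) can be removed for the exact Butcher matrix remains open.

\end{document}
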